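# Lending Bits Between Samples: Order-Optimal Gradient Quantization for Low-bitwidth Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully quantized training replaces an $N\times D$ activation gradient by a matrix of $b$-bit integers. Chen et al. (2020) reduce the resulting variance by scaling and reflecting the samples before rounding. We determine how much more can be gained. Given only the range of each sample, we construct an unbiased quantizer whose worst-case variance is within an absolute constant of the best possible for any unbiased code with $b$ bits per entry. This holds for every batch size, bitwidth and choice of ranges. Propagating the gradient through a layer takes one ordinary $b$-bit matrix multiplication and a linear number of higher-precision operations. The worst-case variance can be exponentially smaller in $N$ than that of every quantizer in the family of Chen et al.

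We also determine how much precision extra arithmetic buys on bounded gradients of rank $k$. Fix $\theta\in(0,1)$ and let $b+\log_2N\le k\le(1-\theta)N$. If each column is decoded by a linear circuit of depth $h\ge3$ with $\theta Nk$ multiply-adds, the best worst-case precision is $(b+\theta\log_2N)/(1-\theta)$ bits, up to $O_\theta(\log(kh))$.

## 1 Introduction

Fully quantized training (FQT) runs back propagation on low-bitwidth hardware. Chen et al. [1] showed that unbiased quantizers keep the FQT gradient unbiased, and they bounded the added variance by a weighted sum of the quantizers' variances. They also observed that samples in a batch have very different ranges. They therefore multiply the gradient by a *scale matrix* before stochastic rounding. Their per-sample quantizer (PSQ) uses a diagonal matrix. Their block Householder quantizer (BHQ) spreads large samples over the rows of small ones, at linear cost.

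Later work on kernel-friendly quantizers includes two approaches. *Bit splitting and pruning* [2, 3] drop some samples and give their rows to others, so precision moves in multiples of $b$ bits. *Transform methods* optimize the linear map applied before rounding. For these, Sao et al. [4, 5] give design rules and a nuclear-norm lower bound under dithered rounding.

Information theory suggests giving each sample its own real-valued number of bits [6, 7, 8]. A kernel, however, multiplies integers of one fixed width, and it cannot unpack a variable-width code. The closest earlier construction is the geometric-mean transform coder of Weng et al. [10, 11]. It obtains the gain of bit allocation from equal bitwidths, using rotations and triangular feedback, under a statistical model of the source and the rounding noise. Noise-shaping quantizers [12] obtain exponential accuracy from redundant coordinates with a linear decoder. To our knowledge, no earlier construction is within an absolute constant of the worst-case optimum for all ranges and bitwidths while remaining unbiased, free of overflow and linear in cost.

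Our contributions are the following.

1. We give a *bit-lending quantizer* (BLQ) with all of these properties. On gradients with given per-sample ranges, its worst-case variance is within an absolute constant of that of any unbiased code of the same length (Theorems 1 and 2).
2. We determine, up to a constant, the best worst-case variance of scale-matrix quantizers on the same class (Theorem 3). Both they and schemes that reassign whole rows can lose an unbounded factor to BLQ.
3. For low-rank gradients, we find the tradeoff between precision and the size of a linear decoder, up to a number of bits logarithmic in the rank and depth (Theorem 4).

The paper is theoretical and reports no experiments.

## 2 Framework for Kernel-Compatible Quantization

We write $G\in\mathbb R^{N\times D}$ for an activation gradient, with one sample per row. Let $b\ge1$ be an integer, $B=2^b-1$ and $[B]=\{0,\dots,B\}$. The symbol $\log$ means base 2, and $\mathbf 1$ is the all-one column vector. Stochastic rounding $\mathrm{SR}$ moves each entry independently to an adjacent integer while preserving its mean. A quantizer $Q$ is *unbiased* if $\mathbb E\,Q(G)=G$. Its variance is $\operatorname{Var}[Q(G)]=\mathbb E\|Q(G)-G\|_F^2$, as in [1]. Appendix A collects the notation.

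### 2.1 Kernel-Compatible Quantizers

We call a quantizer *kernel-compatible* if

$$Q(G)=AX+z\mathbf 1^\top,\qquad X\in[B]^{N\times D},\quad A\in\mathbb R^{N\times N},\quad z\in\mathbb R^N, \tag{1}$$

where $X$, $A$ and $z$ may be random. For a quantized weight matrix $\Theta$, the gradient passed to the next layer is

$$Q(G)\Theta^\top=A\,(X\Theta^\top)+z\,(\Theta\mathbf 1)^\top .$$

The product $X\Theta^\top$ runs on the low-bitwidth kernel, and the *decoder* $A$ is applied afterwards.

The *scale-matrix quantizers* of [1], which include PSQ and BHQ, are the special case

$$Q(G)=S^{-1}\,\mathrm{SR}\big(S(G-z\mathbf 1^\top)\big)+z\mathbf 1^\top. \tag{2}$$

Here $S$ is invertible and all entries of $S(G-z\mathbf 1^\top)$ lie in $[0,B]$.

### 2.2 Gradients with Given Ranges

Suppose row $i$ lies in a known interval of length $R_i$. The vector $z$ absorbs the midpoints, so it suffices to consider

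$$\mathcal G(R)=\{G: |G_{ij}|\le R_i/2\text{ for all }i,j\}.$$

A *$b$-bit code* for $\mathcal G(R)$ is an arbitrary encoder that emits $bND$ bits, together with an arbitrary decoder. Both know $R$, and they may share randomness. A quantizer (1) is *range-based* if $(A,z)$ depends only on $R$ and on randomness independent of $G$. Every range-based quantizer is a $b$-bit code.

Our benchmark is

$$W(R,b)=\min\Big\{\sum_{i=1}^N\frac{R_i^2}{4^{b_i}-1}\;:\;b_i\ge0,\ \sum_i b_i\le bN\Big\}, \tag{3}$$

where terms with $R_i=0$ are zero. The problem is convex, and its solution makes $2^{b_i}-2^{-b_i}$ proportional to $R_i$.

## 3 Theoretical Results

The lower bounds are proved in Appendix C and the upper bounds in Appendix D.

### 3.1 Minimax Variance

**Theorem 1.** *(Limit for all codes)*

*(a) Every unbiased $b$-bit code satisfies*
$$\sup_{G\in\mathcal G(R)}\operatorname{Var}[Q(G)]\ge \frac{D}{27}\,W(R,b).$$

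*(b) Fix $N$, $b$ and $R$, and let $D\to\infty$. The same bound holds up to a factor $1-o(1)$ for every unbiased kernel-compatible quantizer, even if $A$ is dense and $(A,z)$ depends arbitrarily on $G$.*

Part (a) is a rate-distortion argument. The factor $1/(4^b-1)$ also appears in the uncertainty principle of Safaryan et al. [9]. Our main result is that a sparse linear decoder attains this limit up to a constant.

**Theorem 2.** *(Bit-lending quantizer) Let $b_1,\dots,b_N\ge0$ be real numbers with $\sum_ib_i\le bN$, and with $b_i>0$ whenever $R_i>0$. There is a range-based kernel-compatible quantizer, unbiased on $\mathcal G(R)$, such that:*

1. *$A$ has at most $2N$ nonzero entries;*
2. *$X$ is computed with $O(ND)$ arithmetic and rounding operations;*
3. *every entry in row $i$ has variance at most $7R_i^2/(4^{b_i}-1)$.*

*In particular, the optimal allocation in (3) gives $\operatorname{Var}[Q(G)]\le7D\,W(R,b)$ for all $G\in\mathcal G(R)$.*

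A fixed-width kernel can thus emulate any mixed-precision format with the same average width, at a constant cost in variance. With fresh randomness at each layer, BLQ meets the hypotheses of Theorems 1 and 2 of [1]. Its variance bound can therefore be substituted into their bound for the FQT gradient.

### 3.2 Variance of Scale Matrices

Chen et al. optimize an upper bound on the variance of (2). The next theorem concerns the variance itself.

**Theorem 3.** *(Limit for scale matrices) Let $M$ be the power of two with $N\le M<2N$, and let $3M$ divide $D$. For every $R$ there is a $G\in\mathcal G(R)$ on which every quantizer (2), even with $S$ and $z$ fitted to $G$, satisfies*
$$\operatorname{Var}[Q(G)]\ge\frac{D}{12B^2}\cdot\frac{(\sum_iR_i)^2}{N}.$$
*Conversely, one choice of $(S,z)$ has variance at most $27D(\sum_iR_i)^2/(NB^2)$ on all of $\mathcal G(R)$.*

To compare these results, let $\bar R>0$ be the geometric mean of the ranges, and suppose every $R_i\ge2^{1-b}\bar R$. The AM–GM inequality and the allocation $b_i=b+\log(R_i/\bar R)$ give

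$$N\bar R^2\,4^{-b}\le W(R,b)\le\tfrac43N\bar R^2\,4^{-b}. \tag{4}$$

In this regime PSQ is governed by the quadratic mean of the ranges, the best scale matrix by their arithmetic mean, and BLQ by their geometric mean.

### 3.3 Case Study: Outliers and Two-Level Batches

BHQ is designed for one sample of range 1 among samples of negligible range. Its variance is then $O(D/(NB^2))$, and Theorem 3 shows that no scale matrix improves this order. As the other ranges tend to zero, the bound for BLQ tends to $7D/(4^{bN}-1)$.

Bit splitting also does well in that extreme case. To separate the methods, define a *whole-row scheme* as one that gives each sample a whole number of rows of $X$ and decodes it from those rows alone. The assignment may depend on $R$ and on independent randomness. Let $b\ge2$, and give half the samples range $2^{b/2}$ and half range $2^{-b/2}$. With $D$ as in Theorem 3, the worst-case variance per entry obeys the following bounds.

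| Quantizer | General $b$ | $b=8$ |
|---|---|---|
| Any scale matrix | $\ge2^{-b}/48$ | $\ge8.2\times10^{-5}$ |
| Any whole-row scheme | $\ge2^{-b}/(4\pi e)$ | $\ge1.1\times10^{-4}$ |
| BLQ | $\le\frac{28}{3}\,4^{-b}$ | $\le5.8\times10^{-6}$ |

The second line is proved in Appendix C.3. The last numerical entry follows from Proposition 1 below, with widths 12 and 4.

## 4 Bit-Lending Quantizer

Suppose $b=8$, and we want 12 bits for sample 1 and 4 bits for sample 2. We put sample 2 in the high half of $X_2$ and lend the low half to sample 1. The decoder reads sample 1 as $16X_1+X_2$ and sample 2 as $X_2/16$.

Each sample now interferes with the other. The interference in sample 1 is known to the encoder, which subtracts it in advance. The interference in sample 2 is smaller than one bin, and a random zero point makes its mean a known constant.

The ingredients are classical: embedding a message in a quantized signal [13], subtracting known interference [14], and dithering. The difficulty is to let many samples lend and borrow at once without accumulating error or overflow.

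### 4.1 Integer Widths

Let $\beta_1,\dots,\beta_N\ge0$ be integers with $\sum_i\beta_i\le bN$. Set $\gamma_i=b-2$ if $b\ge3$ and $\beta_i=b-1$. Otherwise set $\gamma_i=\beta_i$. This excludes one-bit loans, which could cause overflow.

A sample $t$ with $\gamma_t\le b$ is a *lender* of $c_t=b-\gamma_t$ bits. A sample $j$ with $\gamma_j>b$ is a *borrower* of $d_j=\gamma_j-b$ bits.

Arrange the lent bits on a tape. The lenders own consecutive integer intervals $I_t=[P_t,P_t+c_t)$, starting at 0. The borrowers use consecutive intervals $J_j=[O_j,O_j+d_j)$, also starting at 0. These fit because $\sum_jd_j\le\sum_tc_t$. Let $T(j)=\{t:I_t\cap J_j\ne\emptyset\}$. For one column $(X_1,\dots,X_N)$ of $X$, define

$$L_j=\sum_{t\in T(j)}2^{P_t-O_j}X_t,\qquad \Lambda_j=1+\Big\lfloor B\sum_{t\in T(j)}2^{P_t-O_j}\Big\rfloor .$$

The number of bins is $n_t=2^{\gamma_t}-1$ for a lender and $n_j=2^{\beta_j}-\Lambda_j$ for a borrower.

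Draw independent $\delta_j$ uniformly from $\{1,\dots,2^{d_j}\}$, once for the whole matrix. Encode each column $g$ as follows.

1. Round each sample: $m_i=\mathrm{SR}\big(n_i(g_i/R_i+\tfrac12)\big)$, with $m_i=0$ if $R_i=0$.
2. For each borrower, let $y_j=m_j+\Lambda_j-\delta_j$. Write on $J_j$, least significant bit first, the number
$$w_j=\Big(y_j-\sum_{t\in T(j)}2^{P_t+c_t-O_j}m_t\Big)\bmod 2^{d_j}.$$
Unused tape positions hold 0.
3. For each lender, set $X_t=2^{c_t}m_t+\rho_t$, where $\rho_t$ is the number written on $I_t$.
4. For each borrower, set $X_j=2^{-d_j}(y_j-\lfloor L_j\rfloor)$.

The decoder computes

$$\hat m_t=2^{-c_t}X_t-\mu_t,\qquad \hat m_j=2^{d_j}X_j+L_j-\Lambda_j+\delta_j-\mu_j. \tag{5}$$

Here $\mu_t$ and $\mu_j$ are the expected fractional parts of $2^{-c_t}X_t$ and $L_j$. We will show that they do not depend on $G$. The output for sample $i$ is $R_i(\hat m_i/n_i-\tfrac12)$ if $\beta_i\ge1$, and 0 otherwise.

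**Proposition 1.** *(Integer widths) This procedure has the form (1), with at most $2N$ nonzero entries in $A$, and takes $O(N)$ operations per column. If $\beta_i\ge1$, then $n_i\ge\max(1,2^{\beta_i-2})$, and every entry of row $i$ is unbiased with variance at most $R_i^2/(3n_i^2)$.*

The loss of two bits is a worst case. With $b=8$ and widths 12 and 4, the samples receive 3840 and 15 bins, against the ideal 4095 and 15.

### 4.2 Fractional Widths

For real $b_i$ we use systematic sampling [15]. Draw $U$ uniformly from $[0,1)$ and set

$$\beta_i=\lfloor U+b_1+\dots+b_i\rfloor-\lfloor U+b_1+\dots+b_{i-1}\rfloor. \tag{6}$$

Run the procedure of Section 4.1, and divide output row $i$ by $b_i$ if $0<b_i<1$. This is BLQ. Samples allotted less than one bit are randomly pruned, as in [2, 3].

### 4.3 Computational Overhead and Scope

Solving (3) is a one-dimensional search whose cost does not depend on $D$. Each of the four encoding steps is parallel across samples, and decoding is one sparse matrix product. These extra operations need enough precision to represent the widest sample. The kernel sees only $b$-bit gradient entries.

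As with PSQ and BHQ, the form (1) accelerates the product with $\Theta^\top$ but not the weight-gradient product. The experiments in [1] use a separate quantizer for the latter. Errors in different columns of BLQ can be correlated, because the columns share $U$ and the $\delta_j$. The variance bound of [1] allows this.

## 5 Variance Versus Decoding Cost

A decoder fitted to the gradient can also exploit correlations between samples. We now quantify the arithmetic that this requires.

A *linear circuit* is a directed acyclic graph with $N$ inputs and arbitrary real edge weights. Every other node computes the weighted sum of its predecessors. Each of the $N$ outputs is a node or zero. The *size* is the number of edges, which counts the multiply-adds per column. The *depth* is the length of the longest path.

Let $k\le\min(N,D)$. Define $p^*(s,h)$ as the supremum of all $p$ for which some unbiased kernel-compatible quantizer has

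$$\operatorname{Var}[Q(G)]\le ND\,4^{-p}\quad\text{for every }G\in[0,1]^{N\times D}\text{ of rank at most }k,$$

with $A$ always computed by a linear circuit of size at most $s$ and depth at most $h\ge1$. The circuit and $z$ may depend on $G$, and the cost of encoding is not counted.

**Theorem 4.** *(Precision versus cost)*

*(a) If $\vartheta=(s+N)/(Nk)<1$, then*
$$p^*(s,h)\le2+\frac{b+4+\vartheta\log(87hNk)}{1-\vartheta}.$$
*This holds even for biased quantizers, with mean squared error in place of variance.*

*(b) Fix $\theta\in(0,1)$ and let $N$ be sufficiently large in terms of $\theta$. If $h\ge3$ and $b+\log N\le k\le(1-\theta)N$, then*
$$p^*(\lfloor\theta Nk\rfloor,h)=\frac{b+\theta\log N}{1-\theta}+O_\theta\big(\log(kh)\big).$$

The formula is asymptotically exact whenever $\log(kh)=o(b+\log N)$. Its two terms have different sources.

The term $b/(1-\theta)$ comes from predicting some samples from others and lending out their bits. BLQ makes this possible for every $\theta$. The term in $\log N$ arises because the wiring of a circuit carries about $\log N$ bits per edge. That observation goes back to Lupanov [16], and related ideas appear in linear computation coding [17] and in bounds for sparse approximation [18]. Theorem 4 shows that the two effects together exhaust what a shallow linear decoder can do.

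Part (a) also covers decoders of size $s\le CN$ and any depth, which is the cost regime of BHQ. Once $k\ge(2C+2)(b+\log N)$, it gives $p^*\le b+O_C(1)$. In the worst case, such decoders gain only a constant factor from low rank, even when the rank is logarithmic.

## 6 Conclusions

For gradients described by their per-sample ranges, a fixed-width kernel and a linear-cost decoder lose only a constant factor in worst-case variance. Scale matrices with independent rounding can lose an exponential factor. Exploiting low rank takes more arithmetic, at the rate given by Theorem 4.

We have not optimized the factor $7\cdot27$ between Theorems 1 and 2, and the sharp constant is open. The behavior of BLQ in actual training remains to be measured.

## Broader Impact

Lower gradient variance may allow training at lower bitwidth and energy cost. Any such benefit depends on an implementation, which this paper does not provide.

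## A Table of Notations

| Notation | Description |
|---|---|
| $N,\ D$ | Numbers of samples and features |
| $b,\ B$ | Kernel bitwidth, and $2^b-1$ |
| $R_i,\ \mathcal G(R)$ | Range of sample $i$; gradients within these ranges |
| $X,\ A,\ z$ | Integer matrix, decoder and zero point |
| $W(R,b)$ | Benchmark (3) |
| $b_i,\ \beta_i,\ n_i$ | Real width, integer width and number of bins |
| $I_t,\ J_j$ | Tape intervals of a lender and a borrower |
| $k,\ s,\ h$ | Rank, circuit size and circuit depth |
| $\mathrm I(\cdot\,;\cdot)$ | Mutual information in bits |

## B Preliminary Knowledge

Stochastic rounding of $x$ has variance $\varphi(x)=d(1-d)\le\frac14$, where $d$ is the distance from $x$ to $\mathbb Z$. The function $d(1-d)$ is increasing and concave on $[0,\frac12]$ and vanishes at 0. Hence

$$\varphi(x)+\varphi(x')\ge\varphi(x-x'). \tag{7}$$

We use the following standard facts [19].

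- **(F1)** If $x_1,\dots,x_n$ are independent, then $\sum_i\mathrm I(x_i;y)\le\mathrm I(x_1,\dots,x_n;y)$.
- **(F2)** If $x$ is uniform on an interval of length $R$, then $\mathbb E(x-f(y))^2\ge R^2\,4^{-\mathrm I(x;y)}/(2\pi e)$ for every $f$.
- **(F3)** If $x\in\mathbb R^d$ and $\xi\sim\mathcal N(0,\sigma^2I_d)$ are independent, then $\mathrm I(x;x+\xi)\le\frac d2\log\big(1+\mathbb E\|x\|^2/(d\sigma^2)\big)$.
- **(F4)** In nats, $\mathrm{KL}(P'\|P)\ge\mathbb E_{P'}f-\ln\mathbb E_Pe^f$ for every bounded $f$.

**Proposition 2.** *Let $x$ be uniform on $[-R/2,R/2]$ with $R>0$, and let $\mathbb E[y\mid x]=x$. Then*
$$\mathbb E(y-x)^2\ge\frac{R^2}{27\,(4^{\mathrm I(x;y)}-1)}.$$

*Proof.* Write $I=\mathrm I(x;y)$, $\sigma^2=R^2/12$ and $v=\mathbb E(y-x)^2$. We may assume $0<v<\infty$. Let $t=\sigma^2/v$. The estimator $ty/(1+t)$ of $x$ has mean squared error $\sigma^2/(1+t)$. By (F2),
$$4^I\ge\frac6{\pi e}(1+t)\ge0.7(1+t).$$

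The uniform law satisfies $\mathbb Ee^{\lambda x}\le e^{\lambda^2\sigma^2/2}$. Apply (F4) to the law of $x$ given $y$, with $f(x)=x\,\mathbb E[x\mid y]/\sigma^2$, and average over $y$. This gives
$$4^I-1\ge2I\ln2\ge\frac{\mathbb E\big[\mathbb E[x\mid y]^2\big]}{\sigma^2}\ge\frac t{1+t}.$$
The last step holds because the conditional mean is at least as accurate as the linear estimator.

Use the first bound for $t\ge1.2$ and the second for $t\le1.2$. In both cases $4^I-1\ge0.45t$, and $0.45/12>1/27$. ∎

**Proposition 3.** *(Warren [20], in the form given in [21]) If $m\ge u$, then $m$ real polynomials of degree at most $h\ge1$ in $u$ variables realize at most $(8ehm/u)^u$ sign patterns in $\{-,0,+\}^m$.*

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 1

Rows with $R_i=0$ can be ignored. Draw $G$ uniformly from $\mathcal G(R)$. Let $Y$ be any unbiased estimate with $\mathrm I(G;Y)\le b'ND$, and put $b_i=D^{-1}\sum_j\mathrm I(G_{ij};Y_{ij})$. By (F1), $\sum_ib_i\le b'N$. Proposition 2 and the convexity of $x\mapsto1/(4^x-1)$ give

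$$\mathbb E\|Y-G\|_F^2\ge\frac D{27}\sum_i\frac{R_i^2}{4^{b_i}-1}\ge\frac D{27}\,W(R,b'). \tag{8}$$

For a $b$-bit code, the shared randomness is independent of $G$, so $\mathrm I(G;Q(G))\le bND$. This proves (a).

For (b), let $V=\mathbb E\|Q(G)-G\|_F^2$. We may assume $V\le DW(R,b)$, so that $\mathbb E\|Q(G)\|_F^2=O(D)$. Given $X$, the output lies in the linear space of all matrices $AX+z\mathbf 1^\top$, whose dimension is at most $u=N(N+1)$.

Let $Y$ be $Q(G)$ plus Gaussian noise in this space, with variance $1/u$ per dimension. Then $Y$ is unbiased and has mean squared error at most $V+1$. The function $d\log(1+c/d)$ increases with $d$, so (F3) and Jensen's inequality give
$$\mathrm I(G;Y)\le bND+\mathrm I(Q(G);Y\mid X)\le bND+\frac u2\log\big(1+\mathbb E\|Q(G)\|_F^2\big).$$
Thus (8) applies with $b'=(1+\varepsilon)b$, where $\varepsilon=O(\log D/D)$.

Finally, $4^{(1+\varepsilon)x}-1\le(1+\varepsilon)4^{\varepsilon x}(4^x-1)$ for $x\ge0$. Dividing an optimal allocation for $b'$ by $1+\varepsilon$ therefore shows that $W(R,b)\le(1+\varepsilon)4^{\varepsilon bN}W(R,b')$. Hence $V\ge(1-o(1))DW(R,b)/27$. ∎

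### C.2 Proof of the Lower Bound in Theorem 3

Let $H$ consist of $N$ rows of an $M\times M$ Hadamard matrix, so that $HH^\top=MI$. Let $\Delta=\operatorname{diag}(R)$, and let $v_1,\dots,v_M$ be the columns of $\Delta H$. Form $G$ from the $3M$ columns
$$(t-\tfrac12)\,v_a,\qquad t\in\{0,\tfrac1{2B},1\},\quad 1\le a\le M,$$
each repeated $D/(3M)$ times.

Fix a feasible $(S,z)$. Let $s_i$ be row $i$ of $S$, let $u_i$ be column $i$ of $S^{-1}$, and put $w_{ia}=s_iv_a$. Feasibility at $t=0$ and $t=1$ forces $|w_{ia}|\le B$. By (7), the rounding variances in row $i$ at $t=0$ and $t=1/(2B)$ sum to at least
$$\varphi\Big(\frac{w_{ia}}{2B}\Big)\ge\frac{|w_{ia}|}{4B}\ge\frac{w_{ia}^2}{4B^2}.$$

The rounding errors are independent, and $\sum_aw_{ia}^2=M\|s_i\Delta\|^2$. By Cauchy–Schwarz,
$$\operatorname{Var}[Q(G)]\ge\frac D{12B^2}\sum_i\|u_i\|^2\|s_i\Delta\|^2\ge\frac D{12NB^2}\Big(\sum_is_i\Delta u_i\Big)^2.$$
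The last sum equals $\operatorname{tr}(S\Delta S^{-1})=\sum_iR_i$. ∎

### C.3 Whole-Row Schemes

Draw $G$ uniformly from $\mathcal G(R)$, with the two-level ranges of Section 3.3, and condition on the assignment of rows. By (F1), (F2) and convexity, a sample with $q$ rows has mean squared error at least $R_i^2\,4^{-qb}/(2\pi e)$ per entry.

Put $\varepsilon=2^{-b}/(2\pi e)$, and suppose $a$ large samples have two or more rows. The other $N/2-a$ large samples each contribute at least $\varepsilon$. At least $a$ samples have no row. Such a sample contributes at least $\varepsilon$ if it is small, and at least $2\varepsilon$ if it is large. The total is at least $N\varepsilon/2$, so the average over samples is at least $2^{-b}/(4\pi e)$. ∎

### C.4 Proof of Theorem 4(a)

Suppose precision $p$ is attained. Put $n=Nk$, $u=s+N<n$ and $L=\lfloor2^{p-1/2}\rfloor$. If $L<2$, then $p<3/2$ and the claim holds. Otherwise $\log L\ge p-3/2$.

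Let $\Gamma$ be the set of $N\times k$ matrices with entries in $\{(a-\frac12)/L:1\le a\le L\}$. For $G_0\in\Gamma$, form $G$ from $\lfloor D/k\rfloor\ge D/(2k)$ copies of $G_0$, padded with zero columns. This matrix has rank at most $k$.

For some outcome of the quantizer and some copy, the corresponding output $Q_0=AX_0+z\mathbf 1^\top$ satisfies
$$\|Q_0-G_0\|_F^2\le2n4^{-p}\le n/L^2.$$
Round $Q_0$ entrywise to a nearest matrix $Q_0'\in\Gamma$, breaking ties downward. Then $\|Q_0'-G_0\|_F^2\le4n/L^2$. We count the possibilities in four steps.

*Integer matrices.* There are $2^{bn}$ choices of $X_0$.

*Graphs.* We may assume that every non-input node has an incoming edge. List the edges by their heads, in topological order. Each edge is specified by its tail and by whether it starts a new head. Including the number of edges and the choice of outputs, there are at most $(s+1)(2u)^s(u+1)^N\le(4u)^u$ graphs.

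*Weights.* Fix $X_0$ and the graph. The entries of $Q_0$ are polynomials of degree at most $h$ in at most $u$ variables, namely the weights and $z$. The matrix $Q_0'$ is determined by the signs of the $n(L-1)\ge u$ polynomials $(Q_0)_{ij}-a/L$, for $1\le a<L$. By Proposition 3, it takes at most $(8ehnL/u)^u$ values.

*Nearby matrices.* Given $Q_0'$, the matrix $L(G_0-Q_0')$ is an integer vector of squared norm at most $4n$. The number of such vectors is at most
$$e^{n/2}\Big(\sum_{v\in\mathbb Z}e^{-v^2/8}\Big)^n\le\big(\sqrt e\,(1+\sqrt{8\pi})\big)^n\le10^n.$$

Every element of $\Gamma$ is counted, so
$$L^n\le10^n\,2^{bn}\,(32ehnL)^u.$$
Taking logarithms and dividing by $n$ gives $(1-\vartheta)\log L\le b+4+\vartheta\log(87hn)$. This proves the claim. Unbiasedness was not used. ∎

## D Variance of Specific Quantizers

### D.1 Proof of Proposition 1

*Number of bins.* A lender with $\beta_t\ge1$ has $\gamma_t\ge\max(1,\beta_t-1)$. Hence $n_t\ge2^{\gamma_t-1}\ge\max(1,2^{\beta_t-2})$.

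For a borrower $j$, the exponents $P_t-O_j$ with $t\in T(j)$ are distinct integers, each at most $d_j-1$. There are two cases.

- If $b\ge3$, every nonempty $I_t$ has length at least 2. The exponents then differ by at least 2, so $\sum_t2^{P_t-O_j}<\frac23\,2^{d_j}$.
- If $b\le2$, the sum is less than $2^{d_j}$, and $B\le\frac34\,2^b$.

In both cases $B\sum_t2^{P_t-O_j}<3\cdot2^{\beta_j-2}$. The right side is an integer, because $\beta_j\ge2$. Therefore $\Lambda_j\le3\cdot2^{\beta_j-2}$ and $n_j\ge2^{\beta_j-2}\ge1$.

*Integrality.* Clearly $X_t\in[B]$ for every lender. Write $\tau_a$ for the bit at tape position $a$. Then
$$L_j=\sum_{t\in T(j)}2^{P_t+c_t-O_j}m_t+\sum_{t\in T(j)}\sum_{a\in I_t}\tau_a2^{a-O_j}.$$
The first sum is an integer, since $P_t+c_t>O_j$ for $t\in T(j)$. The second sum has three parts.

- Positions below $J_j$ contribute a number $f_j\in[0,1)$.
- Positions in $J_j$ contribute $w_j$.
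- Positions above $J_j$ contribute a multiple of $2^{d_j}$.

By the definition of $w_j$, we get $\lfloor L_j\rfloor\equiv y_j\pmod{2^{d_j}}$. Thus $X_j$ is an integer.

*No overflow.* We have $0\le\lfloor L_j\rfloor\le\Lambda_j-1$ and $\Lambda_j-2^{d_j}\le y_j\le2^{\beta_j}-1$. Hence $-1<X_j<2^b$, so $X_j\in[B]$.

*Bias and variance.* Put $f_t=2^{-c_t}\rho_t$ for a lender. Substitution in (5) gives
$$\hat m_i=m_i+f_i-\mu_i\quad\text{for every sample }i.$$
Condition on $(m_1,\dots,m_N)$. The $\delta_j$ make the $w_j$ independent and uniform. The used tape positions therefore hold independent fair bits, whatever the $m_i$ are.

Each $f_i$ is a fixed sum of tape bits, weighted by distinct powers $2^{-r}$ with $r\ge1$. It is thus independent of $m_i$, its mean $\mu_i$ does not depend on $G$, and its variance is at most $\frac14\sum_{r\ge1}4^{-r}=\frac1{12}$. It follows that $\mathbb E\hat m_i=\mathbb Em_i$ and $\operatorname{Var}[\hat m_i]\le\frac14+\frac1{12}=\frac13$. Rescaling by $R_i/n_i$ gives the stated bound.

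*Cost.* The nonempty sets $I_t\cap J_j$ are disjoint, and each begins at the left endpoint of some $I_t$ or $J_j$. Hence $\sum_j|T(j)|\le N$. The linear part of (5) therefore has at most $2N$ nonzero coefficients, and its constant part is the same for every column. Encoding uses a bounded number of operations per sample and per nonempty intersection. ∎

### D.2 Proof of Theorem 2

The widths (6) satisfy $\sum_i\beta_i\le\lfloor U+bN\rfloor=bN$. Moreover, $\beta_i\in\{\lfloor b_i\rfloor,\lceil b_i\rceil\}$ and $\mathbb E\beta_i=b_i$. Apply Proposition 1 conditionally on $U$. This gives the sparsity and cost claims, and $(A,z)$ does not depend on $G$.

Suppose $b_i\ge1$, with fractional part $f$. Row $i$ is unbiased for every $U$. Its variance per entry is at most
$$\tfrac{16}3R_i^2\,\mathbb E4^{-\beta_i}=\tfrac{16}3R_i^2\,4^{-b_i}\cdot4^f\big(1-\tfrac34f\big)\le7R_i^2\,4^{-b_i}.$$
Here we used that $4^f(1-\frac34f)$ is largest at $f=\frac43-\frac1{\ln4}$, where it is below $1.27$.

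Suppose $0<b_i<1$. The row is kept with probability $b_i$ and then divided by $b_i$, so it is unbiased. Its second moment per entry is at most $(R_i^2/4+R_i^2/3)/b_i$. Since $4^{b_i}-1\le3b_i$, this is at most $\frac74R_i^2/(4^{b_i}-1)$.

Rows with $R_i=0$ are reproduced exactly. ∎

### D.3 Proof of the Upper Bound in Theorem 3

We use groups, as BHQ does. Let $\mu=N^{-1}\sum_iR_i>0$. Call sample $i$ large if $R_i>2\mu$, and in that case put $q_i=\lceil R_i/(2\mu)\rceil$. Then $2\le q_i\le R_i/\mu$, so $\sum q_i\le N$. We can therefore form disjoint groups, each containing one large sample $i$ and $q_i-1$ small samples.

Divide each large sample by its range and each small sample by $2\mu$. In one column, let $x_1$ be a group's large entry. Let $x_2,\dots,x_q$ be its small entries, with mean $\bar x$. Set
$$y_1=\bar x,\qquad y_a=x_1+x_a-\bar x\quad(a\ge2).$$
If $\bar y$ is the mean of $y_2,\dots,y_q$, the inverse map is $x_1=\bar y$ and $x_a=y_a-\bar y+y_1$. For ungrouped samples set $y=x$.

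All the $y$'s lie in $[-\frac32,\frac32]$. Rounding with $B$ bins gives independent errors of variance at most $\nu=9/(4B^2)$. A large sample then has variance at most $R_i^2\nu/(q_i-1)\le4\mu R_i\nu$. A small sample has variance at most $8\mu^2\nu$. The total per column is at most $12N\mu^2\nu=27(\sum_iR_i)^2/(NB^2)$. ∎

### D.4 Proof of Theorem 4(b)

We first construct a dictionary. Each term of an approximation sets one coordinate exactly through its real coefficient. The choice of dictionary vector supplies $\ell$ further bits for the other coordinates.

**Proposition 4.** *Let $k,p\ge1$ and $\ell\ge0$ be integers, and let $k'=\lceil kp/(p+\ell)\rceil$. There are a vector $v_0\in\mathbb R^k$ and sets $\mathcal D_1,\dots,\mathcal D_{k'}\subset\mathbb R^k$ with the following properties. Each set has at most $2^\ell$ vectors, each with at most $\ell+1$ nonzero entries. For every $x\in[-1,1]^k$ there are $v_i\in\mathcal D_i$ and $\alpha_i\in\mathbb R$ such that*
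$$\tilde x=v_0+\sum_{i=1}^{k'}\alpha_iv_i\in[-1,1]^k,\qquad x-\tilde x\in[0,\,6\cdot2^{-p}]^k.$$

*Proof.* Since $k'\ell\ge(k-k')p$, there are integers $c_{ij}\ge0$, for $i\le k'<j\le k$, with $\sum_ic_{ij}=p$ and $\sum_jc_{ij}\le\ell$. Define
$$T_{0j}=2,\qquad T_{ij}=(1+1/k)\,2^{-c_{ij}}\,T_{i-1,j},$$
$$\mathcal D_i=\Big\{2k\,e_i+\sum_{j>k'}a_j2^{-c_{ij}}T_{i-1,j}\,e_j\;:\;a_j\in\{0,\dots,2^{c_{ij}}-1\}\Big\}.$$
These sets have the stated size and sparsity. Let $v_0$ equal $-(2k+1)$ on the first $k'$ coordinates and $-1$ on the rest. Set $\alpha_i=1+(x_i+1)/(2k)\in[1,1+1/k]$. Then $\tilde x_i=x_i$ for $i\le k'$.

For $j>k'$, start with the remainder $x_j+1\in[0,T_{0j}]$ and process $i=1,\dots,k'$. At step $i$, let $\eta=\alpha_i2^{-c_{ij}}T_{i-1,j}$. The remainder lies in $[0,2^{c_{ij}}\eta]$. We can therefore choose the digit $a_j$ of $v_i$ so that subtracting $a_j\eta$ leaves a remainder in $[0,\eta]\subset[0,T_{ij}]$.

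The final remainder is $x_j-\tilde x_j$, and it is at most $2e\cdot2^{-p}\le6\cdot2^{-p}$. Also $-1\le\tilde x_j\le x_j$. ∎

Let $\Phi(t)=(b+t\log N)/(1-t)$. Since $b+\log N\le k$, we have $0<\Phi'(t)\le k/(1-t)^2$. For large $N$ we also have $k\ge\max(7/\theta,\,2/(1-\theta))$. Part (a), with $\vartheta\le\theta+1/k$, then gives $p^*\le\Phi(\theta)+O_\theta(\log(kh))$. It remains to construct a matching quantizer.

*Parameters.* Put
$$\ell=\max\big(0,\lfloor\log(N/k^2)\rfloor\big),\quad \theta'=\theta-\frac7k,\quad p=\Big\lfloor\frac{b+\theta'\ell}{1-\theta'}\Big\rfloor,\quad N_0=\Big\lceil\frac{bN}p\Big\rceil.$$
Then $p\ge\Phi(\theta)-O_\theta(\log k)$ and $b\le p\le(b+\ell)/(1-\theta)\le k/(1-\theta)$. Also
$$\frac{bN}p\ge\frac{(1-\theta)N}{1+\ell}\ge(1-\theta)N2^{-\ell}\ge(1-\theta)\min(N,k^2)\ge k.$$
Hence $k\le N_0\le N$ and $N_0\le(1+1/k)\,bN/p$.

*Encoder.* Among the rows of $G$, choose a basis of the row space with maximum volume. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Add arbitrary rows, with zero coefficients, to obtain exactly $k$ *basis rows*.

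Designate $N_0$ rows, including the basis rows, as *direct*. Every other row has a coefficient vector $x\in[-1,1]^k$. Take $\tilde x$ from Proposition 4, and subtract from that row the combination of basis rows with coefficients $\tilde x$. The resulting *residual row* has entries in $[0,6k2^{-p}]$.

Apply Theorem 2 to the matrix of direct and residual rows. Give $1/k$ bits to each residual row and $(b-1/k)N/N_0$ bits to each direct row. The total is at most $bN$.

*Decoder.* Apply the BLQ decoder, and add to each residual row the $\tilde x$-combination of the decoded basis rows. This linear step inverts the subtraction exactly, so the quantizer is unbiased. All constant terms are absorbed into $z$.

*Variance.* A direct row receives at least $p(1-2/k)\ge\max\big(\frac12,\;p-\frac2{1-\theta}\big)$ bits. Its variance per entry is therefore $O_\theta(4^{-p})$. Since $4^{1/k}-1\ge1/k$, a residual row has variance per entry $O(k^34^{-p})$.

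The entries of $\tilde x$ lie in $[-1,1]$. By the triangle inequality for standard deviations, every output entry has variance $O_\theta(k^34^{-p})$. The precision attained is at least $\Phi(\theta)-O_\theta(\log k)$.

*Size and depth.* The circuit has three layers.

1. The BLQ decoder uses at most $2N$ edges.
2. The second layer evaluates $v_0$ and all dictionary vectors on the decoded basis entries. It uses at most $k+k'2^\ell(\ell+1)\le2N$ edges. For $\ell\ge1$ this follows from $\ell+1\le k$ and $k^22^\ell\le N$. For $\ell=0$ it follows from $k\le N$.
3. The third layer uses at most $k'+2$ edges for each of the $N-N_0\le N(p-b)/p$ residual rows.

The total number of edges is at most
$$4N+\frac{N(p-b)}p\Big(\frac{kp}{p+\ell}+3\Big)\le7N+Nk\,\frac{p-b}{p+\ell}\le7N+\theta'Nk=\theta Nk.$$
The last inequality follows from the definition of $p$. ∎
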